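# Inventory Control under Censored Demand without Burn-In: A Truncation Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study policy learning for a $T$-period lost-sales inventory system from censored sales. Han, Fan, Zhang, and Zhou (2026) showed that an upper-biased sample-average approximation (SAA) has sub-optimality $\tilde O(T/\sqrt{\mathcal N^\star}+T^2/\mathcal N^\star)$, where the effective sample size $\mathcal N^\star$ measures coverage of the optimal policy. We prove that the same algorithm achieves $\tilde O(T/\sqrt{\mathcal N^\star})$ at every sample size. Our leading term also has one fewer logarithm, and it depends on the geometric mean of the holding and lost-sales rates instead of their sum. Lower bounds show that it is optimal up to the square root of a logarithm, and up to a constant at high confidence. Online, we show that the optimistic algorithm of Han et al. can suffer linear regret for $T$ episodes. A modified algorithm has regret $\tilde O(T\sqrt K)$ for every number $K$ of episodes, improving on $\tilde O(T\sqrt K+T^3)$. The proofs combine a truncation of marginal costs with a new potential inequality.

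## 1. Introduction

A retailer who learns to replenish from its own records observes sales, and sales stop at the stocking level. What the records say about demand therefore depends on the policy that produced them. Over several periods there is a further difficulty: a unit ordered by mistake may stay on the shelf for a long time, so a small estimation error can be expensive.

With uncensored demand, this second difficulty does not affect the rate. Xie et al. (2024) proved that $N$ trajectories give a per-period error of order $1/\sqrt N$, whatever the horizon. For censored demand, Han et al. (2026) introduced an effective sample size $\mathcal N^\star$ that asks the data to cover only the optimal policy and allows adaptive logging. Suppose that demands are at most $M$ and that the cost rates are at most $h_\infty$ and $b$. Their main offline result (Theorem 5.4) bounds the gap of their algorithm DP-UCB, with probability $1-\delta$, by a constant times

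$$
(h_\infty+b)M\left[T\sqrt{\frac{\iota\log(eN)}{\mathcal N^\star}}+\frac{T^2\iota\log(eN)}{\mathcal N^\star}\right],\qquad \iota=\log\frac{MTN}{\delta}. \tag{1.1}
$$

The second term is a *burn-in* term. It dominates until $\mathcal N^\star$ is about $T^2$, and it makes (1.1) vacuous when $\mathcal N^\star\le T$. Since one trajectory is an entire selling season, these are the sample sizes one usually has. This leaves two questions about offline learning.

> *Question 1: Does partial coverage force a sample requirement that grows polynomially with the horizon?*
>
> *Question 2: How should the leading term depend on the cost rates and on the confidence level?*

The same issue is more severe online. The regret bound of Han et al. for their optimistic algorithm DP-LCB reaches the optimal order only after about $T^4$ episodes.

> *Question 3: Can a learner who sees only its own sales attain the optimal regret for every number of episodes?*

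We address all three questions in the model of Han et al., with no additional assumption.

### 1.1 Contributions

Let $\bar h\le h_\infty$ be the average holding rate over the horizon.

**A deterministic bound for upper-biased models.** We truncate marginal holding costs at a level $\Lambda$ and show that this changes the optimal value by at most $\bar hbMT/\Lambda$. A potential inequality then controls the effect of CDF errors with no logarithmic loss. The result, Theorem 4.1, applies to any upper-biased model with Bernstein-type error.

**Offline learning at every sample size.** For Questions 1 and 2, Theorem 5.2 shows that DP-UCB, unchanged, has gap at most a constant times

$$
MT\left[\sqrt{\frac{\bar h\,b\,\iota}{\mathcal N^\star}}+\frac{b\,\iota}{\mathcal N^\star}\right]. \tag{1.2}
$$

Compared with (1.1), the $T^2$ term and the factor $\log(eN)$ are gone, and the leading coefficient $h_\infty+b$ becomes $\sqrt{\bar hb}$. The same holds for stationary demand. Theorem 5.4 gives a lower bound for every sample size and all cost rates. It also shows that (1.2) cannot be improved by more than a constant when $\delta\le 1/(MTN)$.

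**Online learning for every number of episodes.** For Question 3, a better analysis of DP-LCB cannot suffice, because its regret can be $\frac12MT\min\{K,T\}$ (Proposition 6.1). We add a short screening phase and obtain regret $\tilde O(\sqrt{\bar h(\bar h+b)}\,MT\sqrt K)$. This is optimal up to the square root of a logarithm when $\bar h\le b$.

| Setup | Han et al. (2026) | This work |
|---|---|---|
| Offline gap | $(h_\infty+b)M\big(T/\sqrt{\mathcal N^\star}+T^2/\mathcal N^\star\big)$ | $MT\big(\sqrt{\bar hb/\mathcal N^\star}+b/\mathcal N^\star\big)$ |
| Offline gap, stationary demand | as above, with $\mathcal N^\star_{\rm agg}$ | as above, with $\mathcal N^\star_{\rm agg}$ |
| Regret | $(h_\infty+b)M(T\sqrt K+T^3)$ | $\sqrt{\bar h(\bar h+b)}\,MT\sqrt K$ |
| Regret, stationary demand | $(h_\infty+b)M(\sqrt{KT}+T^2)$ | $(h_\infty+b)M(\sqrt{KT}+T)$ |

*Table 1. Guarantees under censored demand, omitting constants and logarithms.*

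### 1.2 Other Related Works

**Data-driven inventory control.** Qin et al. (2026) obtain a sharp, logarithm-free rate $T/\sqrt{rN}$ from censored logs. They assume known caps above the myopic quantiles, reached by a fraction $r$ of the logs in every period. They also assume that demands remain independent given all censoring levels, which excludes general adaptive logging. In their setting, and in the uncensored setting of Xie et al. (2024), those bounds are smaller than ours by $\sqrt\iota$ when the cost rates are comparable. Neither applies under the coverage condition studied here, and both scale with the larger cost rate. Chen et al. (2026) study informative censoring. Hssaine and Sinclair (2024) and Kumar and Mouchtaki (2026) treat a single period.

The model, the effective sample size, the biased estimators, and the idea of decomposing the gap through marginal costs are due to Han et al. Following one unit of stock at a time goes back to Axsäter (1990) and Muharremoglu and Tsitsiklis (2008). Charging a unit for all its future holding cost is the accounting of Levi et al. (2007).

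**General RL and stochastic optimization.** Burn-in terms were removed for tabular reinforcement learning by Li et al. (2024) offline and by Zhang et al. (2023) online. One-sided shifts of an empirical CDF appear in Guo et al. (2019), and in online learning in Agarwal et al. (2023), Hu and Ghuge (2026), and Zhuo and Nagarajan (2026). These general results do not give a bound linear in $T$ here. Our potential extends the telescoping of variances in Azar et al. (2013), which Han et al. also use.

## 2. Preliminaries

**Notations.** Vectors are functions on $\{0,\dots,M-1\}$, extended by zero to negative arguments. Inequalities and nonlinear operations on vectors are entry-wise, and a scalar stands for a constant vector. We write $z_\pm=\max\{\pm z,0\}$ and $\nabla f(j)=f(j)-f(j-1)$. A vector is *monotone* if $\nabla f\ge0$, that is, if it is nonnegative and nondecreasing. The minimum of an empty set of levels is $M$. The symbol $c_0$ denotes an absolute constant, and $\delta\in(0,1/2)$.

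**Multi-period inventory control.** Demands $d_1,\dots,d_T\in\{0,\dots,M\}$ are independent, with CDFs $F_t$. In period $t$ the stock is raised from $x_t$ to $y_t\in[x_t,M]$, the cost $h_t(y_t-d_t)_++b_t(d_t-y_t)_+$ is paid, and $x_{t+1}=(y_t-d_t)_+$. The rates $h_t,b_t\ge0$ are known. Put

$$
b=\max_tb_t,\qquad h_\infty=\max_th_t,\qquad H=\sum_th_t,\qquad \bar h=H/T,
$$

and assume $b,H>0$ to exclude trivial cases. The base-stock policy $s=(s_t)$ sets $y_t=\max\{x_t,s_t\}$. Let $\Delta(x;\pi)$ be the expected cost of $\pi$ from initial stock $x$ minus the optimal cost, and let $\Delta(\pi)=\max_x\Delta(x;\pi)$.

**Optimal policy and dynamic programming.** Define $(A_tf)(j)=\mathbb Ef(j-d_t)$. Summation by parts gives

$$
(A_tf)(j)=\sum_{m\le j}F_t(j-m)\nabla f(m),\qquad (f-A_tf)(j)=\sum_{m\le j}\big(1-F_t(j-m)\big)\nabla f(m). \tag{2.1}
$$

For monotone $f$, the vector $A_tf$ is monotone and increases with $F_t$. Let $c_t=h_tF_t-b_t(1-F_t)$. An optimal policy is the base-stock policy given by (Han et al. 2026, Section 2 and Proposition 3.3)

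$$
D_t^\star=c_t+A_t(D_{t+1}^\star)_+,\qquad D^\star_{T+1}=0,\qquad s_t^\star=\min\{j:D_t^\star(j)\ge0\}. \tag{2.2}
$$

For an estimated model $\hat F=(\hat F_t)$, define $\hat A_t$, $\hat D_t$ and $\hat s_t$ in the same way.

For any base-stock policy $s$, the performance difference lemma writes $\Delta(x;s)$ as the sum of $\mathbb P(x_t\le j\mid x_1=x)\,|D_t^\star(j)|$ over $t$ and $\min\{s_t,s_t^\star\}\le j<\max\{s_t,s_t^\star\}$. Since $x_t$ is pathwise nondecreasing in $x$, we have $\Delta(s)=\Delta(0;s)$.

**Visiting probabilities.** Let $w_t^s(j)=\mathbb P(y_t>j\mid x_1=0)$ under $s$, and let $w^\star=w^{s^\star}$. These probabilities are nondecreasing in $s$. Moreover $(A_t^\top w_t^s)(j)=\mathbb P(x_{t+1}>j)\le w^s_{t+1}(j)$. Because $c_t(j)$ is the one-period cost of raising $y_t$ from $j$ to $j+1$,

$$
\Delta(s)=\sum_t\langle w_t^s-w_t^\star,c_t\rangle. \tag{2.3}
$$

For vectors $f_t\ge0$ with $f_{T+1}=0$,

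$$
\sum_t\langle w_t^s,f_t-A_tf_{t+1}\rangle=\sum_{t,j}\mathbb P(x_t\le j<y_t)f_t(j)\ge0, \tag{2.4}
$$

and the sum is zero if each $f_t$ vanishes below $s_t$.

**Data-driven policy learning.** An observation is a pair $(y_t^k,\min\{y_t^k,d_t^k\})$. The level $y_t^k$ may depend on the past, and $d_t^k$ has CDF $F_t$ given the past and $y_t^k$. Offline, the learner receives $N$ trajectories. With $N_{t,j}=\sum_k\mathbf 1\{y_t^k>j\}$, the effective sample size is defined by

$$
\frac1{\mathcal N^\star}=\frac1{MT}\sum_{t,j}\frac{w_t^\star(j)}{N_{t,j}\vee1}.
$$

Replacing $N_{t,j}$ by $\sum_rN_{r,j}$ defines $\mathcal N^\star_{\rm agg}$. Online, the learner runs policies $\pi^{(1)},\dots,\pi^{(K)}$ for one episode each, from arbitrary initial stocks, and $\mathrm{Regret}(K)=\sum_k\Delta(\pi^{(k)})$.

## 3. Cost Gap Decomposition with Truncated Marginal Costs

The burn-in in (1.1) arises because the marginal costs $\hat D_t$ can be of order $T$. We work instead with bounded substitutes. Given a model $\hat F$ and $\Lambda\in(0,\infty]$, set $g_{T+1}=0$ and

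$$
G_t=\min\{\Lambda,h_t+g_{t+1}\},\qquad D_t^\Lambda=\hat A_tG_t-b_t(1-\hat F_t),\qquad g_t=(D_t^\Lambda)_+. \tag{3.1}
$$

Let $s_t^\Lambda=\min\{j:D_t^\Lambda(j)\ge0\}$. One may think of (3.1) as allowing any leftover unit to be discarded at price $\Lambda$.

By backward induction, $G_t$ and $g_t$ are monotone, and $D_t^\Lambda(j)$ is nondecreasing in $j$, in $\Lambda$ and in $\hat F$. Also $D^\infty=\hat D$. With $\zeta_t=h_t+g_{t+1}-G_t$, we have

$$
g_t\le\hat A_tG_t\le\Lambda,\qquad g_{t+1}\le G_t\le g_{t+1}+h_t,\qquad 0\le\zeta_t\le h_tG_t/\Lambda. \tag{3.2}
$$

The last bound holds because $\zeta_t\le h_t$, and $\zeta_t>0$ only where $G_t=\Lambda$.

**The cost of carried stock.** The quantity $\langle w_t^s,A_tG_t\rangle$ is the expected total of $G_t$ over the units left at the end of period $t$. The next two lemmas bound it. They extend the over-shooting bound in the electronic companion of Han et al. The lemmas of this section are proved in Appendix A.

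**Lemma 3.1.** *If $\hat F\le F$ and $s\le s^\Lambda$, then for every $t$,*

$$
\langle w_t^s,A_tG_t\rangle\le bM+\sum_{u\le t}\big\langle w_u^s,(A_u-\hat A_u)(G_u+b_u)\big\rangle .
$$

For $r\le t+1$, define

$$
Y_{r,t}(j)=\min\Big\{\Lambda,\ \sum_{u=t}^Th_u\mathbf 1\{d_r+\dots+d_u\le j\}\Big\}. \tag{3.3}
$$

This is the truncated holding cost, from period $t$ on, of the unit that has $j$ units ahead of it in period $r$. Call $s$ *$B$-safe* if $\mathbb EY_{r,t}(j)\le B$ whenever $r\le t$ and $j<s_r$. Let $\rho(t)$ be the first $u\ge t$ with $h_t+\dots+h_u\ge\Lambda$, or $T$ if there is none.

**Lemma 3.2.** *The optimal policy is $b$-safe. For any model $\hat F$ and any $B$-safe policy $s$,*

$$
\langle w_t^s,A_tG_t\rangle\le2BM+\sum_{u=t+1}^{\rho(t)}\big\langle w_u^s,\big((\hat A_u-A_u)G_u\big)_+\big\rangle .
$$

**The price of truncation.** Lemma 3.1 implies that little stock ever reaches the truncated region. This yields the following estimate.

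**Lemma 3.3.** *For every model $\hat F$,*

$$
\sum_{t,j}\big[(D_t^\Lambda(j))_--(\hat D_t(j))_-\big]\le \frac{bMH}{\Lambda},
$$

*and every summand is nonnegative.*

We can now state a truncated counterpart of Theorem 3.6 of Han et al. Write

$$
\xi_t=|F_t-\hat F_t|,\qquad e_t=|(A_t-\hat A_t)G_t|.
$$

**Theorem 3.4.**

*(a) If $\hat F\ge F$, then $\hat s\le s^\star$. With $v=w^\star-w^{\hat s}\ge0$, for every $\Lambda$,*

$$
\Delta(\hat s)\le\frac{bMH}\Lambda+\sum_t\langle v_t,e_t+b_t\xi_t\rangle .
$$

*(b) If $\hat F\le F$, then $s^\star\le s^\Lambda$. For any $s$ with $s^\star\le s\le s^\Lambda$, and $v=w^s-w^\star\ge0$,*

$$
\Delta(s)\le\sum_t\frac{h_t}\Lambda\langle w_t^s,A_tG_t\rangle+\sum_t\langle v_t,e_t+b_t\xi_t\rangle .
$$

In part (a), $\hat s$ solves the *untruncated* dynamic program. Thus $\Lambda$ belongs only to the analysis and may depend on unknown quantities.

*Proof.* The orderings of the policies follow from the monotonicity of $D^\Lambda$ in $\hat F$ and $\Lambda$. By (3.1),

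$$
c_t+A_tg_{t+1}-g_t=-(D_t^\Lambda)_-+(A_t-\hat A_t)(G_t+b_t)+A_t\zeta_t. \tag{3.4}
$$

The middle term equals $-(e_t+b_t\xi_t)$ in case (a) and $e_t+b_t\xi_t$ in case (b).

In case (a), $g_t$ vanishes below $\hat s_t$, since $D^\Lambda\le\hat D$. By (2.3), (2.4) and (3.4),

$$
\Delta(\hat s)=-\sum_t\langle v_t,c_t\rangle\le\sum_t\langle v_t,g_t-A_tg_{t+1}-c_t\rangle\le\sum_t\langle v_t,(D_t^\Lambda)_-+e_t+b_t\xi_t\rangle .
$$

We have $v_t\le1$, and $v_t$ is supported on $j\ge\hat s_t$, where $(\hat D_t)_-=0$. Lemma 3.3 therefore bounds $\sum_t\langle v_t,(D^\Lambda_t)_-\rangle$ by $bMH/\Lambda$.

In case (b), $g_t$ vanishes below both $s_t$ and $s_t^\star$. Hence $\Delta(s)=\sum_t\langle v_t,c_t+A_tg_{t+1}-g_t\rangle$, and the claim follows from (3.4) and (3.2). ∎

## 4. Performance Bound for Upper-Biased Models

The following deterministic inequality is the core of the paper.

**Theorem 4.1.** *Suppose that, for monotone vectors $\epsilon_t$,*

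$$
0\le\hat F_t-F_t\le\epsilon_t\sqrt{F_t(1-F_t)}+\epsilon_t^2,\qquad t=1,\dots,T. \tag{4.1}
$$

*Let $\mathcal E=\sum_t\langle w_t^\star,\epsilon_t^2\rangle$. Then*

$$
\Delta(\hat s)\le\min\Big\{260\sqrt{bMH\,\mathcal E}+3b\,\mathcal E,\ \ bMT\Big\}.
$$

Han et al. compare the error allowed by (4.1) with a variance by peeling, which loses a logarithm. We avoid the loss by adding a second term to the usual sum of squares. Define

$$
\Psi_f(y)=\sum_{j<y}f(j)^2+\frac1y\Big(\sum_{j<y}f(j)\Big)^2,\qquad\Psi_f(0)=0 .
$$

The first term gains from the randomness of demand. The second gains from the depletion of stock.

**Lemma 4.2.** *Let $G$ and $\epsilon$ be monotone, and let $y\in\{0,\dots,M\}$. Let $d$ have CDF $F$ and operator $A$, and put $\mathcal V=\mathbb E\Psi_G((y-d)_+)-\Psi_{AG}(y)$. Then $\mathcal V\ge0$ and*

$$
\sum_{i<y}\epsilon(i)\sqrt{F(i)(1-F(i))}\;G(y-1-i)\le16\Big(\mathcal V\sum_{i<y}\epsilon(i)^2\Big)^{1/2}.
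$$

The proof is in Appendix B.

*Proof of Theorem 4.1.* Let $v$ be as in Theorem 3.4(a). The bound $bMT$ follows from (2.3), because $0\le v\le1$ and $-c_t\le b$.

Fix $\Lambda<\infty$, and let $(x_t,y_t)$ be the optimal trajectory from $x_1=0$. Put

$$
S_t=\langle w_t^\star,e_t\rangle=\mathbb E\sum_{j<y_t}e_t(j),\qquad S=\sum_tS_t,\qquad a_t=\langle w_t^\star,A_tG_t\rangle=\mathbb E\sum_{j<x_{t+1}}G_t(j).
$$

**Step 1: bound the error by the potential.** By (2.1), $\sum_{j<y}e_t(j)=\sum_{i<y}\xi_t(i)G_t(y-1-i)$. Insert (4.1), apply Lemma 4.2 given $y_t$, and use $G_t\le\Lambda$ for the term $\epsilon_t^2$. Cauchy–Schwarz then gives

$$
S\le16\Big(\mathcal E\sum_t\mathcal V_t\Big)^{1/2}+\Lambda\mathcal E,\qquad\mathcal V_t=\mathbb E\big[\Psi_{G_t}(x_{t+1})-\Psi_{A_tG_t}(y_t)\big]. \tag{4.2}
$$

**Step 2: telescope.** For monotone $f$, $\Psi_f(y)$ is nondecreasing in $y$, since both the sum and the average of $f$ over $j<y$ are. For $0\le f\le f'$, factoring the differences of squares gives

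$$
0\le\Psi_{f'}(y)-\Psi_f(y)\le4\min\Big\{\|f'\|_\infty\sum_{j<y}(f'-f)(j),\ \ \|f'-f\|_\infty\sum_{j<y}f'(j)\Big\}.
$$

Together with (3.2), these facts yield

$$
\Psi_{g_t}(x_t)\le\Psi_{\hat A_tG_t}(y_t)\le\Psi_{A_tG_t}(y_t)+4\Lambda\sum_{j<y_t}e_t(j),
$$

$$
\Psi_{G_t}(x_{t+1})\le\Psi_{g_{t+1}}(x_{t+1})+4h_t\sum_{j<x_{t+1}}G_t(j).
$$

Hence $\mathcal V_t\le\mathbb E\Psi_{g_{t+1}}(x_{t+1})-\mathbb E\Psi_{g_t}(x_t)+4\Lambda S_t+4h_ta_t$. Since $g_{T+1}=0$,

$$
\sum_t\mathcal V_t\le4\Lambda S+4\sum_th_ta_t .
$$

**Step 3: close the inequality.** Lemma 3.2 gives $a_t\le2bM+\sum_{t<u\le\rho(t)}S_u$. If $t<u\le\rho(t)$, then $h_t+\dots+h_{u-1}<\Lambda$. So each $S_u$ receives total weight less than $\Lambda$, and

$$
\sum_th_ta_t\le2bMH+\Lambda S .
$$

Substituting into (4.2) and using the AM–GM inequality,

$$
S\le16\sqrt{8\Lambda\mathcal E\,(S+bMH/\Lambda)}+\Lambda\mathcal E\le\tfrac12(S+bMH/\Lambda)+1025\Lambda\mathcal E .
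$$

Thus $S\le bMH/\Lambda+2050\Lambda\mathcal E$.

**Step 4: put all together.** Write $\Delta=\Delta(\hat s)$ and $Q=\sqrt{bMH\mathcal E}$. By (2.3),

$$
\sum_t\langle v_t,b_t(1-F_t)\rangle=\Delta+\sum_t\langle v_t,h_tF_t\rangle\le\Delta+MH .
$$

Using (4.1), $v\le w^\star$ and Cauchy–Schwarz,

$$
\sum_t\langle v_t,b_t\xi_t\rangle\le\sqrt{b\mathcal E(\Delta+MH)}+b\mathcal E\le\tfrac12\Delta+Q+\tfrac32b\mathcal E .
$$

Theorem 3.4(a) now gives $\frac12\Delta\le2bMH/\Lambda+2050\Lambda\mathcal E+Q+\frac32b\mathcal E$. The infimum over $\Lambda$ of the first two terms is $2\sqrt{4100}\,Q\le129Q$. ∎

## 5. Offline Policy Learning via Upper-Biased SAA

### 5.1 Biased SAA

We recall the estimators of Han et al. Take $n$ adaptively collected censored observations of a demand with CDF $F$. Let $n_j$ count those whose level exceeds $j$, and let $\tilde F(j)$ be the fraction of these with sales at most $j$, with $\tilde F(j)=1$ if $n_j=0$. For a parameter $\iota$, set

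$$
R(j)=8\sqrt{\frac{\tilde F(j)(1-\tilde F(j))\,\iota}{n_j\vee1}}+\frac{24\iota}{n_j\vee1},
$$

$$
F^{\rm UCB}(j)=1\wedge\max_{i\le j}(\tilde F+R)(i),\qquad F^{\rm LCB}(j)=0\vee\max_{i\le j}(\tilde F-R)(i).
$$

**Proposition 5.1** (Han et al. 2026, Propositions 5.1 and 5.2). *There is an absolute constant $c_1\ge1$ with the following property. If $\iota\ge\log(Mn/\delta)$, then with probability at least $1-\delta$ we have $F^{\rm LCB}\le F\le F^{\rm UCB}$, and both estimators are within $\epsilon\sqrt{F(1-F)}+\epsilon^2$ of $F$, where $\epsilon(j)^2=c_1\iota/(n_j\vee1)$.*

The vector $\epsilon$ is monotone because $n_j$ is nonincreasing in $j$.

### 5.2 Sample Complexity under Censored Feedback

DP-UCB forms $F_t^{\rm UCB}$ from the period-$t$ data with $\iota=\log(MTN/\delta)$. It returns the policy $\hat s$ of this model.

**Theorem 5.2.** *For all $M,T,N\ge1$, with probability at least $1-\delta$, DP-UCB satisfies*

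$$
\max_x\Delta(x;\hat s)\le c_0MT\left[\sqrt{\frac{\bar h\,b\,\iota}{\mathcal N^\star}}+\frac{b\,\iota}{\mathcal N^\star}\right].
$$

*On the same event, $\max_x\Delta(x;\hat s)\le c_0(\bar h+b)MT\sqrt{\iota/\mathcal N^\star}$.*

*Proof.* Apply Proposition 5.1 to each period at level $\delta/T$. Then (4.1) holds with $\mathcal E=c_1\iota MT/\mathcal N^\star$, and Theorem 4.1 gives the first bound. The second follows from the first if $\mathcal N^\star\ge\iota$, and from $\Delta(\hat s)\le bMT$ otherwise. ∎

To reach a per-period gap of $\varepsilon(h_\infty+b)M$, it therefore suffices that $\mathcal N^\star\gtrsim\iota/\varepsilon^2$. The bound (1.1) asks for $\mathcal N^\star\gtrsim\iota\log(eN)\,(1/\varepsilon^2+T/\varepsilon)$.

### 5.3 Sample Complexity under Stationary Demand

When $F_1=\dots=F_T$, aggregated DP-UCB builds one estimator from all $NT$ observations and uses it in every period. The costs may still vary with $t$. The next result strengthens Theorem 5.6 of Han et al.

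**Theorem 5.3.** *Under stationary demand, aggregated DP-UCB satisfies Theorem 5.2 with $\mathcal N^\star_{\rm agg}$ in place of $\mathcal N^\star$.*

*Proof.* Apply Proposition 5.1 once, with $n=NT$. Then apply Theorem 4.1 with $\mathcal E=c_1\iota MT/\mathcal N^\star_{\rm agg}$. ∎

### 5.4 Sample Complexity Lower Bounds

The lower bound in Theorem 5.7 of Han et al. takes $h_\infty=b$ and needs a sample size of order at least $T^2$. Part (a) below has neither restriction. It uses the alternation of informative and stock-clearing periods found there and in Qin et al. (2026, Theorem 1). The proof is in Appendix C.

**Theorem 5.4.** *Let $M,T\ge1$, and let the cost rates be constants $h,b>0$.*

*(a) For every $N\ge1$ there is a family of instances, with uncensored data and hence $\mathcal N^\star\ge N$, on which every algorithm has worst-case expected gap at least*

$$
\frac{MT}{64}\min\Big\{h,\ b,\ \sqrt{hb/N}\Big\}.
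$$

*(b) Let $\delta<1/8$, and let $N=mT$ for an integer $m\ge\log(1/\delta)\,(hT+b)^2/(hTb)$. There are two instances and fixed censoring levels, with $\mathcal N^\star\ge N/2$ for both, such that the following holds. Every algorithm, on one of the two instances, has with probability greater than $\delta$ a gap of at least*

$$
\frac{MT}8\sqrt{\frac{hb\log(1/\delta)}N}.
$$

Part (a) is matched within a factor $O(\sqrt\iota)$ by high-probability bounds throughout the parameter range. DP-UCB matches it when $N\ge\iota b/h$, using also $\Delta(\hat s)\le bMT$. For smaller $N$, always ordering up to $M$ matches it, since that policy costs at most $hMT$.

In part (b), if $\delta\le1/(MTN)$ then $\iota\le2\log(1/\delta)\le 2Nh/b$. The upper and lower bounds then agree up to an absolute constant.

## 6. Online Policy Design via Screened Lower-Biased SAA

### 6.1 The Burn-In of Optimism

DP-LCB (Han et al. 2026, Algorithm 2) orders up to $M$ in the first episode. Afterwards it solves the dynamic program under the running maximum of the estimators $F_t^{\rm LCB}$, computed with parameter $\log(MTK^2/\delta)$. Such a model always allows a small chance of a sale, and over many periods this chance compounds to near certainty.

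**Proposition 6.1.** *For every even $T$ there is an instance with $h_\infty=b=1$ on which DP-LCB has $\mathrm{Regret}(K)\ge\frac12MT\min\{K,T\}$.*

The proofs for this section are in Appendix D.

### 6.2 Regret Analysis Through Screening

The remedy is to test holding costs directly on observed demand paths. By Lemma 3.2, the optimal policy orders a unit only if $\mathbb EY_{r,t}(j)\le b$. Since $Y_{r,t}(j)\le\Lambda$, about $\Lambda/b$ paths (up to a logarithm) are enough to check this within a constant factor.

> **Algorithm 1 (Screened DP-LCB).** Set $\iota=\log(3MTK^2/\delta)$, $n_0=\lceil\sqrt{K\iota}\,\rceil$ and $\Lambda=bn_0/(6\iota)$.
>
> 1. In episodes $k\le n_0$, order up to $M$ in every period. This reveals the demands.
> 2. Let $\bar Y_{r,t}(j)$ be the average of (3.3) over these episodes. Set $\bar s_r=\min\{j:\max_{t\ge r}\bar Y_{r,t}(j)>2b\}$.
> 3. In each episode $k>n_0$, let $\hat F_t$ be the entry-wise maximum of the estimators $F_t^{\rm LCB}$ computed after episodes $1,\dots,k-1$. Solve (3.1) and run the base-stock policy $s_t^{(k)}=\min\{\bar s_t,s_t^\Lambda\}$.

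The algorithm runs in time polynomial in $M$, $T$ and $K$.

**Theorem 6.2.** *For all $M,T,K\ge1$, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$
\mathrm{Regret}(K)\le MT\min\Big\{\bar hK,\ c_0\sqrt{\bar h(\bar h+b)K\iota}\Big\}.
$$

On the instance of Proposition 6.1 with $K=T$, this is $\tilde O(MT^{3/2})$, while DP-LCB pays $MT^2/2$.

### 6.3 Stationary Demand

Under stationary demand, screening is unnecessary. The aggregated algorithm uses $n_0=\lceil\iota\rceil$, $\Lambda=\infty$ and $\bar s\equiv M$, and pools all periods into one estimator. It is essentially the aggregated DP-LCB of Han et al., with a slightly longer initial phase.

**Theorem 6.3.** *Under stationary demand, with probability at least $1-\delta$, the aggregated algorithm satisfies*

$$
\mathrm{Regret}(K)\le c_0(h_\infty+b)M\big[\sqrt{KT\iota}+T\iota\log(eK)\big].
$$

Up to logarithms, the second term is the cost of a single uninformed episode.

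### 6.4 Regret Lower Bounds

**Corollary 6.4.** *For constant rates $h,b>0$ and all $M,T,K\ge1$, every online algorithm has worst-case expected regret at least $\frac{MT}{64}\min\{hK,\,bK,\,\sqrt{hbK}\}$.*

For $h\le b$ this matches Theorem 6.2 within $O(\sqrt\iota)$ for every $K$. For $h>b$ the two bounds can differ by a further factor depending on $h/b$, which we do not resolve.

## Appendix A. Proof of Results in Section 3

Fix a policy $s$. Let $\Pi_t$ denote multiplication by $\mathbf 1\{j\ge s_t\}$, and let $P_{r,t}=A_r\Pi_{r+1}\cdots A_{t-1}\Pi_t$, with $P_{t,t}$ the identity. Unrolling the recursion $w_t^s=\mathbf 1\{\cdot<s_t\}+\Pi_tA_{t-1}^\top w_{t-1}^s$ from $w_0^s=0$ gives

$$
\langle w_t^s,f\rangle=\sum_{r\le t}\sum_{j<s_r}(P_{r,t}f)(j). \tag{A.1}
$$

Demands are nonnegative, so $(P_{r,t}f)(j)=0$ unless $j\ge s_u$ for all $r<u\le t$. For each $j$, only the last $r\le t$ with $s_r>j$ can contribute. Hence *the sum (A.1) has at most $M$ nonzero terms*. Last replenishment times play a similar role in Xie et al. (2024) and Han et al. (2026).

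### A.1 Proof of Lemma 3.1

Put $\tilde e_u=(A_u-\hat A_u)(G_u+b_u)\ge0$. By (3.1), $A_uG_u=D_u^\Lambda+b_u(1-F_u)+\tilde e_u$, so

$$
A_uG_u+bF_u\le D_u^\Lambda+b+\tilde e_u. \tag{A.2}
$$

We claim that for $r\le t$,

$$
P_{r,t}A_tG_t\le D_r^\Lambda+b+\sum_{u=r}^tP_{r,u}\tilde e_u .
$$

For $r=t$ this follows from (A.2). To pass from $r+1$ to $r$, apply $A_r\Pi_{r+1}$ to both sides. Then use $\Pi_{r+1}D_{r+1}^\Lambda\le g_{r+1}\le G_r$, the bound $A_r\Pi_{r+1}b\le bF_r$, and (A.2).

For $j<s_r\le s_r^\Lambda$ we have $D_r^\Lambda(j)<0$. Sum the claim over the at most $M$ nonzero terms of (A.1) with $f=A_tG_t$. The constant $b$ contributes at most $bM$. The terms in $\tilde e_u$ contribute at most $\langle w_u^s,\tilde e_u\rangle$, by (A.1) again. ∎

### A.2 Proof of Lemma 3.2

Let $U_r(j)=\sum_{u\ge r}h_u\mathbb P(d_r+\dots+d_u\le j)$, so that $U_r=h_rF_r+A_rU_{r+1}$. Backward induction in (2.2) gives

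$$
D_r^\star\ge h_rF_r-b(1-F_r)+A_r(U_{r+1}-b)=U_r-b .
$$

For $j<s_r^\star$ and $t\ge r$ it follows that $\mathbb EY_{r,t}(j)\le U_r(j)\le b$. So $s^\star$ is $b$-safe.

Next put $e_u^+=((\hat A_u-A_u)G_u)_+$ and $\rho=\rho(t)$. By (3.2), $G_u\le h_u+A_{u+1}G_{u+1}+e_{u+1}^+$ for $u<T$. Iterating from $t$ to $\rho$,

$$
G_t(j)\le\mathbb E\sum_{u=t}^{\rho-1}h_u\mathbf 1\{d_{t+1}+\dots+d_u\le j\}+\mathbb EG_\rho(j-d_{t+1}-\dots-d_\rho)+\sum_{u=t+1}^\rho(A_{t+1}\cdots A_{u-1}e_u^+)(j).
$$

The first random sum is less than $\Lambda$, so it is at most $Y_{t+1,t}(j)$. By the definition of $\rho$, and since $G_T\le h_T$, we have $G_\rho\le\min\{\Lambda,h_t+\dots+h_\rho\}$. The second random variable vanishes unless $d_{t+1}+\dots+d_\rho\le j$, so it is also at most $Y_{t+1,t}(j)$.

Apply $A_t$ and take the inner product with $w_t^s$. Since $A_r\cdots A_t\,\mathbb EY_{t+1,t}=\mathbb EY_{r,t}$, safety and (A.1) bound the contribution of the first two terms by $2BM$. For the last term, use $A_{u-1}^\top\cdots A_t^\top w_t^s\le w_u^s$. ∎

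### A.3 Proof of Lemma 3.3

The summands are nonnegative because $D^\Lambda\le\hat D$. The statement involves only $\hat F$, so we may take $F=\hat F$. Let $w=w^{s^\Lambda}$.

By (2.2), $-c_t=(\hat D_t)_--[(\hat D_t)_+-A_t(\hat D_{t+1})_+]$. So (2.4) gives

$$
-\sum_t\langle w_t,c_t\rangle\le\sum_{t,j}(\hat D_t(j))_- .
$$

On the other hand, $g_t$ vanishes below $s_t^\Lambda$, and $w_t=1$ wherever $D_t^\Lambda<0$. So (3.4) and the equality case of (2.4) give

$$
-\sum_t\langle w_t,c_t\rangle=\sum_{t,j}(D_t^\Lambda(j))_--\sum_t\langle w_t,A_t\zeta_t\rangle .
$$

By (3.2) and Lemma 3.1, $\langle w_t,A_t\zeta_t\rangle\le h_tbM/\Lambda$. Summing over $t$ proves the lemma. ∎

## Appendix B. Proof of Lemma 4.2

Assume $y\ge1$ and put $x=(y-d)_+$. For real $u\in[0,y)$ define

$$
G(u)=G(\lfloor u\rfloor),\qquad\eta(u)=\epsilon(y-1-\lfloor u\rfloor),\qquad p(u)=\min\{\mathbb P(x>u),\mathbb P(x\le u)\}.
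$$

Since $\mathbb P(x>u)=F(y-1-\lfloor u\rfloor)$, the left side of the lemma is at most

$$
J=\int_0^y\eta\sqrt p\,G .
$$

Let $E=\int_0^y\eta^2=\sum_{i<y}\epsilon(i)^2$. As $\eta$ is nonincreasing, $\eta(u)^2\le E/u$. Define

$$
I(u)=\int_0^uG,\qquad\gamma(u)=\Big(\int_0^uG^2\Big)^{1/2},
$$

and let $m$ be a median of $x$.

**Step 1: split $\mathcal V$.** The random vector $(G(j-d))_{j<y}$ has Euclidean norm $\gamma(x)$, coordinate sum $I(x)$, and mean $((AG)(j))_{j<y}$. Hence $\mathcal V=\mathcal V_1+\mathcal V_2$, where

$$
\mathcal V_1=\mathbb E\gamma(x)^2-\sum_{j<y}(AG)(j)^2,\qquad\mathcal V_2=\mathbb E\frac{I(x)^2}x-\frac{(\mathbb EI(x))^2}y\ge0,
$$

with $I(0)^2/0=0$. Convexity of the norm gives $\mathcal V_1\ge\operatorname{Var}\gamma(x)\ge0$. A median lies within one standard deviation of the mean, so

$$
\mathbb E(\gamma(x)-\gamma(m))^2\le2\mathcal V_1. \tag{B.1}
$$

If $I(m)=0$, then $\gamma(m)=0$ and $\int pG^2\le\mathbb E\gamma(x)^2\le2\mathcal V$. Cauchy–Schwarz gives $J^2\le2\mathcal VE$, which suffices. From now on, assume $I(m)>0$ and put $\kappa=I(m)/m$.

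**Step 2: bound both parts from below.** Let $\Omega=\{u\in(0,y):I(u)>0\}$. Outside $\Omega$, $G=0$ almost everywhere. On $\Omega$ put $\tau(u)=|1-\gamma(m)/\gamma(u)|$.

The derivative of $(\gamma(u)-\gamma(m))^2$ is $\tau G^2$ for $u>m$ and $-\tau G^2$ for $u<m$. Also $p(u)=\mathbb P(x>u)$ for $u>m$, and $p(u)=\mathbb P(x\le u)$ for $u<m$. By Fubini's theorem and (B.1),

$$
\int_\Omega p\,\tau G^2=\mathbb E(\gamma(x)-\gamma(m))^2\le2\mathcal V_1. \tag{B.2}
$$

Let $\mu=\mathbb Ex>0$. Convexity of $I$ gives $I(x)\ge\kappa x$ for $x\ge m$. Moreover $\mathbb E[x;x<m]\le m/2\le\mathbb E[x;x\ge m]$. Hence $\mathbb EI(x)\ge\kappa\mu/2$. By Cauchy–Schwarz, $\mathbb E[I(x)^2/x]\ge(\mathbb EI(x))^2/\mu$. Therefore

$$
\mathcal V_2\ge\frac{\kappa^2\mu(y-\mu)}{4y}\ge\frac{\kappa^2}8\min\{\mu,y-\mu\}\ge\frac{\kappa^2}8\int_0^yp. \tag{B.3}
$$

By (B.2), (B.3) and Cauchy–Schwarz,

$$
J^2\le8\mathcal V\int_\Omega\frac{\eta^2G^2}{\tau G^2+\kappa^2}. \tag{B.4}
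$$

**Step 3: bound the remaining integral.** Put $z(u)=\sqrt{I(u)/I(m)}$. The ratio $\gamma(u)^2/I(u)$ is the $G$-weighted average of $G$ over $[0,u]$, so it is nondecreasing. Thus $\gamma(u)/\gamma(m)\ge z\ge1$ for $u\ge m$, and $\gamma(u)/\gamma(m)\le z\le1$ for $u\le m$. In both cases $\tau\ge|1-1/z|$.

Where $z\notin[1/2,2]$ we have $\tau\ge1/2$. This region contributes at most $2E$ to the integral in (B.4).

Where $z\in[1/2,2]$, convexity of $I$ gives $u\ge m/4$, so $\eta^2\le4E/m$. By the AM–GM inequality the integrand is at most

$$
\frac{4E}m\cdot\frac G{2\kappa\sqrt\tau}=\frac{2E\,G}{I(m)\sqrt\tau}.
$$

Since $G\,du=2I(m)z\,dz$, this region contributes at most

$$
4E\int_{1/2}^2\frac{z^{3/2}}{\sqrt{|z-1|}}\,dz\le4E\,(\sqrt2+4\sqrt2)\le29E .
$$

So $J^2\le248\,\mathcal VE\le 16^2\,\mathcal VE$. ∎

## Appendix C. Proof of Theorem 5.4

Consider one period with holding rate $h'$ and penalty $b$. Put $p=b/(h'+b)$ and $q=p(1-p)$. For $0<\alpha\le q/4$, let $P_\pm$ put mass $p\pm\alpha$ at $0$ and the rest at $M$. The expected cost is affine in $y\in[0,M]$, with slope $\pm(h'+b)\alpha$. The excess cost is therefore

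$$
(h'+b)\alpha\,y\ \text{ under }P_+,\qquad(h'+b)\alpha\,(M-y)\ \text{ under }P_-. \tag{C.1}
$$

Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence,

$$
\mathrm{KL}(P_+\|P_-)\le\frac{4\alpha^2}{(p-\alpha)(1-p+\alpha)}\le\frac{16\alpha^2}{3q}. \tag{C.2}
$$

**Part (a).** Take $h'=h$ and $\alpha=\frac14\min\{q,\sqrt{q/N}\}$. In even periods the demand is $M$. In each odd period its law is $P_+$ or $P_-$, according to an independent uniform sign. Even periods clear the stock at no cost, so the optimal cost is the sum of the one-period minima. The gap of any policy from $x_1=0$ is thus at least the expected sum of (C.1) over the odd periods.

Fix an odd $t$ and all the other signs. The law of the deployed level $y_t$ depends on the sign of period $t$ only through the $N$ samples from that period. By (C.2) and Pinsker's inequality, its two possible laws are within total variation distance $\sqrt{1/6}<1/2$. Hence $\mathbb E_+y_t+\mathbb E_-(M-y_t)\ge M/2$, and the average excess cost in period $t$ is at least $(h+b)\alpha M/4$.

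There are at least $T/2$ odd periods, and $(h+b)\alpha\ge\frac18\min\{h,b,\sqrt{hb/N}\}$. This proves the bound on average over the signs, and so in the worst case.

**Part (b).** Let $d_1\sim P_\pm$ with $h'=hT$, and let $d_t=0$ for $t\ge2$. Stock left after period 1 is held to the end, so the gap is at least (C.1) evaluated at the policy's mean first level $\bar y_1$. Take $\alpha=\frac14\sqrt{q\log(1/\delta)/m}$. The condition on $m$ ensures $\alpha\le q/4$.

Set $y_1^k=M$ for $k\le m$ and $y_1^k=0$ otherwise, and set $y_t^k=M$ for $t\ge2$. Then $MT/\mathcal N^\star\le M/m+M(T-1)/N\le2M/m$, so $\mathcal N^\star\ge N/2$.

By (C.2), the two laws of the data have divergence at most $\frac13\log(1/\delta)$. By the Bretagnolle–Huber inequality (see Tsybakov 2009, Chapter 2), the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. So the test "$\bar y_1\ge M/2$" errs on one of the instances with probability at least $\frac14\delta^{1/3}>\delta$. When it errs, the gap is at least

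$$
\frac{(hT+b)\alpha M}2=\frac{MT}8\sqrt{\frac{hb\log(1/\delta)}N}.\qquad∎
$$

## Appendix D. Proof of Results in Section 6

### D.1 Proof of Proposition 6.1

Let all demands be zero. Take $h_t=\mathbf 1\{t>T/2\}$, $b_1=1$, and $b_t=0$ for $t\ge2$. From $x_1=0$ the optimal cost is zero, and a policy with $s_1=M$ costs $MT/2$.

We show by induction that $s_1^{(k)}=M$ for $k\le\min\{K,T\}$. This holds for $k=1$. If it holds in all earlier episodes, then every count equals $k-1$ and $\tilde F\equiv1$. So $\hat F_t\equiv1-\alpha$, where

$$
\alpha=\min\Big\{1,\ \frac{24\log(MTK^2/\delta)}{k-1}\Big\}.
$$

The recursion (2.2) gives $\hat D_1=-\alpha+\sum_{t>T/2}(1-\alpha)^t$. This is negative if $\alpha=1$. Otherwise $\alpha\ge24(\log T)/T$, so $e^{-\alpha T/2}\le T^{-12}<\alpha^2$, and $\hat D_1\le-\alpha+e^{-\alpha T/2}/\alpha<0$. In both cases $s_1^{(k)}=M$. ∎

### D.2 Proof of Theorem 6.2

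The model $\hat F$ increases with $k$, so the policies $s^{(k)}$ decrease with $k$. We use three events, each of probability at least $1-\delta/3$.

**Screening.** The variables $Y_{r,t}(j)/\Lambda$ lie in $[0,1]$, and $n_0b/\Lambda=6\iota$. By the multiplicative Chernoff bounds:

- if $\mathbb EY_{r,t}(j)\le b$, then $\bar Y_{r,t}(j)>2b$ with probability at most $e^{-2\iota}$;
- if $\mathbb EY_{r,t}(j)>4b$, then $\bar Y_{r,t}(j)\le2b$ with probability at most $e^{-3\iota}$.

A union bound over at most $MT^2$ triples shows that $\bar s\ge s^\star$ and that $\bar s$ is $4b$-safe. Every policy below $\bar s$ is then $4b$-safe as well.

**Confidence bands.** Apply Proposition 5.1 to each period and episode at level $\delta/(3TK)$. Taking running maxima preserves its conclusion for the lower estimator. Let $N_{t,j}$ be the counts before episode $k$, and let $\epsilon_t(j)^2=\min\{1,c_1\iota/(N_{t,j}\vee1)\}$. Then

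$$
0\le F_t-\hat F_t\le\epsilon_t\sqrt{F_t(1-F_t)}+\epsilon_t^2. \tag{D.1}
$$

**Coverage.** This is the self-coverage argument of Han et al. Let $X_\ell\in[0,1]$ be adapted, with conditional means $p_\ell$. Since $e^{-X}\le1-X/2$ on $[0,1]$, the process $\exp\sum_\ell(p_\ell/2-X_\ell)$ is a supermartingale. By Ville's inequality, with probability at least $1-e^{-\iota}$,

$$
\sum_{\ell<k}p_\ell\le2\Big(\sum_{\ell<k}X_\ell+\iota\Big)\quad\text{for all }k. \tag{D.2}
$$

Apply this to $X_\ell=\mathbf 1\{y_t^\ell>j\}$ for each $(t,j)$. Fix $k>n_0$ and write $w=w^{s^{(k)}}$. Earlier policies are higher and initial stocks are nonnegative, so $p_\ell\ge w_t(j)$ for $\ell<k$. Since $\epsilon_t(j)^2\le2c_1\iota/(N_{t,j}+\iota)$, we obtain

$$
w_t(j)\,\epsilon_t(j)^2\le\theta:=\frac{4c_1\iota}{k-1}\qquad\text{for all }t,j. \tag{D.3}
$$

**The gap in one episode.** On these events $s^\star\le s^{(k)}\le s^\Lambda$, so Theorem 3.4(b) applies. Lemma 3.2 gives $\langle w_t,A_tG_t\rangle\le8bM$, because its error terms vanish when $\hat F\le F$.

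The vector $\omega=F_t(1-\hat F_t)$ dominates both $\xi_t$ and $F_t(1-F_t)$. Where $\epsilon_t\le\sqrt\omega$, (D.1) gives $\xi_t\le2\epsilon_t\sqrt\omega$. Elsewhere $\xi_t\le\omega\le\epsilon_t\sqrt\omega$. By (2.1), the monotonicity of $\epsilon_t$ and Cauchy–Schwarz, every monotone $f$ therefore satisfies

$$
(A_t-\hat A_t)f\le2\epsilon_t\sqrt{(A_tf)\,(f-\hat A_tf)}. \tag{D.4}
$$

By (3.2), $\sum_t(G_t-\hat A_tG_t)\le\sum_t(h_t+g_{t+1}-g_t)\le H$ entry-wise. Put $Q=MT\sqrt{\bar hb\theta}$. Then (D.3), (D.4) and Cauchy–Schwarz give

$$
\sum_t\langle w_t,e_t\rangle\le2\sqrt{\theta\cdot8bMT\cdot MH}\le6Q .
$$

Let $v=w-w^\star$. By (2.3), $0\le\Delta(s^{(k)})\le MH-\sum_t\langle v_t,b_t(1-F_t)\rangle$. So both $\Delta(s^{(k)})$ and the last sum are at most $MH$. With (D.1) and (D.3),

$$
\sum_t\langle v_t,b_t\xi_t\rangle\le\sqrt{bMT\theta\cdot MH}+bMT\theta=Q+bMT\theta .
$$

If $b\theta\le\bar h$, then $bMT\theta\le Q$. Otherwise $\Delta(s^{(k)})\le MH\le Q$. In either case,

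$$
\Delta(s^{(k)})\le8Q+\frac{8bMH}\Lambda=8Q+\frac{48MH\iota}{n_0}.
$$

**Summation.** Every episode, including the first $n_0$, has gap at most $MH$. This gives the bound $MT\bar hK$. It also gives

$$
\mathrm{Regret}(K)\le n_0MH+\frac{48KMH\iota}{n_0}+32MT\sqrt{c_1\bar hbK\iota}.
$$

Since $\sqrt{K\iota}\le n_0\le2\sqrt{K\iota}$, the theorem follows. ∎

### D.3 Proof of Theorem 6.3

Apply Proposition 5.1 to the pooled data after each episode, at level $\delta/(3K)$. This gives (D.1) and (D.4) with the pooled counts $N_j$ and a common vector $\epsilon$. Apply (D.2) to $X_\ell=T^{-1}\sum_t\mathbf 1\{y_t^\ell>j\}$ for each $j$.

Fix $k>n_0$ and write $w=w^{s^{(k)}}$. The initial phase ensures $N_j\ge T\iota$, so $(k-1)\sum_tw_t(j)\le4N_j$. Hence

$$
\mathcal E_k:=\sum_t\langle w_t,\epsilon^2\rangle\le\frac{4c_1M\iota}{k-1}.
$$

Let $\beta=h_\infty+b$ and $\tilde G_t=G_t+b_t=h_t+b_t+g_{t+1}$. We claim that $\phi_t:=\tilde G_t-\hat A\tilde G_t$ is at most $\beta$.

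First, $\phi_T=(h_T+b_T)(1-\hat F)$. For $t<T$ we have $\hat A\tilde G_{t+1}=\hat D_{t+1}+b_{t+1}$, and hence $\nabla g_{t+1}\le\nabla(\hat A\tilde G_{t+1})$. The operator $\hat A$ is the same in all periods, so (2.1) gives

$$
\phi_t\le\beta(1-\hat F)+\hat A\tilde G_{t+1}-\hat A^2\tilde G_{t+1}=\beta(1-\hat F)+\hat A\phi_{t+1}.
$$

The claim follows by induction, since $\hat A\beta=\beta\hat F$.

Put $\tilde S=\sum_t\langle w_t,(A-\hat A)\tilde G_t\rangle$. Theorem 3.4(b) with $\Lambda=\infty$ gives $\Delta(s^{(k)})\le\tilde S$. Lemma 3.1 gives $\langle w_t,A\tilde G_t\rangle\le2bM+\tilde S$. By (D.4) and Cauchy–Schwarz,

$$
\tilde S\le2\sqrt{\beta\,\mathcal E_k\,T(2bM+\tilde S)},\qquad\text{so}\qquad\tilde S\le6\beta\sqrt{MT\mathcal E_k}+4\beta T\mathcal E_k .
$$

Sum over $k>n_0$ and add $n_0MH$ for the initial phase. ∎

### D.4 Proof of Corollary 6.4

Use the prior from the proof of Theorem 5.4(a) with $N=K$. Given $K$ uncensored trajectories, one can simulate the online learner and output its $k$-th policy. So for each $k$, the gap of $\pi^{(k)}$ averaged over the prior obeys the bound of Theorem 5.4(a). Summing over $k$ proves the claim. ∎
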